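# Approximating Undirected Single Sink Network Design with One Link Capacity Within a Factor Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of sending given demands to one sink of an undirected graph when any integer number of links of a single capacity can be opened on each edge. The objective is the cost of the links. Hassin, Ravi and Salman's approach gives the approximation ratio $1+\rho$ if demands may be split and $2+\rho$ if each must follow one path, where $\rho$ is the ratio available for Steiner trees. For splittable demands, we first show that the directed formulation with its simplest single node inequalities has integrality gap exactly 2. We then give a deterministic polynomial time algorithm with ratio $2-\eta$, where $\eta>0$ is a very small absolute constant. For single path routing we obtain the ratio $20/7$. These two ratios beat the earlier ones even if $\rho=1$.

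## 1 Introduction

Klabjan and Nemhauser (2002) analyze single node flow sets with constraints $y_i\le a_ix_i$ in which the $x_i$ are general integers. One of their motivations is network design, where $x_i$ counts links and every cut gives rise to such a set. Their results describe one cut at a time. Here we ask what these constraints and their cuts guarantee for a whole network.

We study the following problem. We are given a connected undirected graph $G$ with node set $V$, positive rational edge lengths, a sink $r$, a rational capacity $a>0$, and rational demands $d_v\ge0$ for $v\in N=V\setminus\{r\}$. Any number of links may be opened on an edge. Each link costs the length of the edge and adds $a$ to its capacity. We seek the cheapest choice of links that lets all demands flow to $r$ simultaneously. There are no flow costs, and demands may be split unless we say otherwise.

Salman, Cheriyan, Ravi and Subramanian (2000) give a constant factor approximation. Hassin, Ravi and Salman (2004) combine a Steiner tree with shortest paths to the sink. From a $\rho$-approximation for Steiner trees they obtain the ratio $1+\rho$ for unit demands, which becomes 2 if every node has a demand. The bound $1+\rho$ extends to arbitrary splittable demands. For arbitrary demands routed on single paths they obtain $2+\rho$. With the algorithm of Byrka, Grandoni, Rothvoss and Sanità (2013) these ratios are about 2.39 and 3.39. Extensions with facility costs are studied by Ravi and Sinha (2006) and Zhao and Xiao (2026), but we know of no improvement on $1+\rho$ or $2+\rho$ for the problem itself.

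We prove three results.

1. A minimum spanning tree and one minimum cost flow give a solution that costs at most twice the value of a directed cut relaxation. The integrality gap of this relaxation is exactly 2 (Theorem 1).
2. There is a deterministic polynomial time $(2-\eta)$-approximation (Theorem 2). Our value of $\eta$ is only a little above $10^{-34}$, and the degree of the polynomial is very large.
3. With single path routing there is a deterministic polynomial time $20/7$-approximation (Theorem 3).

With unit demands and integral $a$ the flow can be taken integral, so the first two results also hold for single path routing in that case.

Our proofs build on several known ideas. Lemma 1 is a version of the tree redistribution argument of Hassin, Ravi and Salman (2004), see also Gupta, Kumar and Roughgarden (2003). Lemma 2 uses splitting off as in Bang-Jensen, Frank and Jackson (1995). The plan of Section 3 follows Blauth, Traub and Vygen (2023) on vehicle routing. They single out instances whose optimum is close to the shortest path bound, locate clusters of demand, and cover the customers by nearly shortest walks. The new ingredients are Proposition 2 and the arguments of Sections 3.2 and 4, in which links bought for connectivity also move flow toward the sink.

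Section 2 proves the bound of 2, Section 3 improves on it, and Section 4 treats single path routing.

### Basic Properties

We scale the demands so that $a=1$. The nodes of $D=\{v\in N:d_v>0\}$ are the *terminals*, and we assume $D\neq\emptyset$. Let $c_{uv}$ be the distance between $u$ and $v$ in $G$. We work in the complete digraph on $V$, with arc set $A$. The arcs leaving a set $S$ are denoted by $\delta^+(S)$. For $g\in\mathbb R^A$ and $v\in N$, let $\partial g(v)$ be the outflow minus the inflow of $g$ at $v$.

A *design for* $b\in\mathbb Q^N$ is a pair $(y,x)$ with

$$\partial y=b,\qquad 0\le y\le x,\qquad x\text{ integer}. \tag{1}$$

Its cost is $cx$. The sum of designs for $b$ and $b'$ is a design for $b+b'$. A *design* is a design for $d$, and $\mathrm{OPT}$ is the least cost of one. This is the problem stated above. In one direction we orient each edge of $G$ along its net flow. In the other we replace a link $uv$ by one link on each edge of a shortest path.

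For $S\subseteq N$, the variables on $\delta^+(S)$ belong to the set $S_\ge$ of Klabjan and Nemhauser, with equal capacities, infinite upper bounds and right hand side $d(S)$. When the cover consists of all arcs, their unbounded flow cover inequality for this set becomes the classical cut-set inequality

$$x(\delta^+(S))\ge\lceil d(S)\rceil, \tag{2}$$

see also Atamtürk (2002). In particular,

$$x(\delta^+(S))\ge1\qquad\text{for all }S\subseteq N\text{ with }S\cap D\ne\emptyset. \tag{3}$$

Let $Q$ be the set of real vectors $(y,x)$ that satisfy $\partial y=d$, $0\le y\le x$ and (3). Let $\mathrm{LP}=\min\{cx:(y,x)\in Q\}$.

We write

$$h(v)=c_{vr},\qquad R=\sum_{v\in N}d_vh(v),\qquad \|b\|=\min\{cg:g\ge0,\ \partial g=b\}.$$

The *reduced length* of an arc is $\bar c_{uv}=c_{uv}-h(u)+h(v)\ge0$. Thus the reduced length of a walk is its length minus the decrease in $h$. For $U\subseteq N$, let $\operatorname{mst}(U)$ be the length of a minimum spanning tree on $U\cup\{r\}$. A *potential* is a function $\psi$ on $V$ with $\psi(r)=0$ and $|\psi(u)-\psi(v)|\le c_{uv}$ for all $u,v$.

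**Proposition 1.** *The function $\|\cdot\|$ is a norm, and $|\sum_vb_v\psi(v)|\le\|b\|$ for every potential $\psi$. If $b\ge0$, then $\|b\|=\sum_vb_vh(v)$. In particular $cx\ge cy\ge R$ on $Q$.*

*Proof.* Flows can be added, scaled and reversed, and $c$ is symmetric and positive. Hence $\|\cdot\|$ is a norm. If $\partial g=b$, then $\sum_vb_v\psi(v)=\sum_{uv}g_{uv}(\psi(u)-\psi(v))$, which gives the inequality. For $b\ge0$, take $\psi=h$ and send each $b_v$ directly to $r$. □

**Example.** Let $G$ have an edge $pr$ of length 4 and edges $up$, $vp$ of length 1. Let $d_u=d_v=0.51$ and $d_p=0$. The edge $pr$ needs two links, so $\mathrm{OPT}=10$. We have $R=5.1$ and $\operatorname{mst}(D)=7$. The set $Q$ contains a point of cost 6.08, with $x_{up}=x_{vp}=1$ and $x_{pr}=1.02$. □

## 2 Cut Inequalities and Spanning Trees

Once a tree has been paid for, the remaining flow can be bought at its fractional cost. We need this for vectors $b$ of arbitrary sign.

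**Lemma 1.** *Let $T$ be a tree containing $r$, and let $b\in\mathbb Q^N$ vanish outside $T$. A design for $b$ of cost at most $c(T)+\|b\|$ can be found in polynomial time.*

*Proof.* Orient $T$ toward $r$. For a tree arc $e$, let $\theta_e\in[0,1)$ be the fractional part of the sum of $b$ over the nodes that $e$ separates from $r$. Then $b'=b-\partial\theta$ is integral.

Consider the minimum cost flow problem with supplies $b'$ in which the arcs of $A$ are uncapacitated and have costs $c$. For every tree arc, add a reverse arc of capacity 1 and cost 0. Putting $\theta$ on these reverse arcs and adding an optimal flow for $b$ gives a solution of cost $\|b\|$. Hence there is an integral solution of no larger cost. Let it be $g$ on $A$ and $\sigma_e\in\{0,1\}$ on the reverse of $e$.

Viewing $\sigma$ as a vector on the tree arcs, we have $b=\partial g+\partial(\theta-\sigma)$ and $|\theta_e-\sigma_e|\le1$. It therefore suffices to open the links $g$ and one suitably directed link on each edge of $T$. □

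The next lemma removes nodes that need not be connected. It rests on two results.

- In an Eulerian multidigraph, the arcs at any node $s$ can be grouped into pairs $us,sv$, and each pair replaced by $uv$, without decreasing the maximum number of arc-disjoint paths between any two other nodes (Jackson 1988, Frank 1989). Loops are discarded.
- A nonnegative arc vector that gives value at least 1 to the arcs leaving each nonempty set not containing $r$ dominates a convex combination of spanning arborescences directed toward $r$ (Edmonds 1967).

**Lemma 2.** *Let $U\subseteq N$ and $w\in\mathbb Q^A_+$. Suppose that $\partial w\ge0$ on $U$, that $\partial w=0$ on $N\setminus U$, and that $w(\delta^+(S))\ge1$ for every $S\subseteq N$ meeting $U$. Then there is a vector $z\ge0$ on the arcs within $U\cup\{r\}$ such that*

$$\partial z=\partial w,\qquad cz\le cw,\qquad z(\delta^+(S))\ge1\quad\text{for all }\emptyset\ne S\subseteq U.$$

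*In particular $\operatorname{mst}(U)\le cw$.*

*Proof.* For every $u\in U$ add an auxiliary arc $ru$ of weight $\partial w(u)$. After clearing denominators we have an Eulerian multidigraph. Split off the nodes of $N\setminus U$ one at a time. This preserves the balance at every node and the connectivity from each node of $U$ to $r$. By the triangle inequality it does not increase the cost.

The auxiliary arcs are untouched, and no simple path to $r$ uses them. Deleting them and scaling back gives $z$. The last claim follows from Edmonds' theorem. □

Taken separately, the bounds $\operatorname{mst}(D)\le2\,\mathrm{OPT}$ and $R\le\mathrm{OPT}$ are best possible. The variable upper bounds $y\le x$ prevent them from being tight together.

**Proposition 2.** *For a rational point $(y,x)\in Q$ define*

$$w_{uv}=x_{uv}+(x_{vu}-y_{vu}). \tag{4}$$

*Then $w\ge x$, $\partial w=d$ and $cw\le2cx-R$. Consequently*

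$$\operatorname{mst}(D)+R\le2\,\mathrm{LP}. \tag{5}$$

*Proof.* The vector $w$ is $x$ plus the reverse of the unused capacity $x-y\ge0$. Hence $w\ge x$ and $\partial w=\partial x-\partial(x-y)=d$. Since $c$ is symmetric, $cw=2cx-cy\le2cx-R$. By (3), Lemma 2 applies with $U=D$. An optimal rational point of $Q$ gives (5). □

**Example (continued).** For the point above, (4) adds weight 0.49 on each of the arcs $pu$ and $pv$. Thus $cw=7.06$, while $\operatorname{mst}(D)=7$. □

**Theorem 1.** *A design of cost at most $2\,\mathrm{LP}$ can be found in polynomial time. The supremum of $\mathrm{OPT}/\mathrm{LP}$ over all instances is 2.*

*Proof.* Apply Lemma 1 to $b=d$ and a minimum spanning tree on $D\cup\{r\}$, and use (5). For the lower bound, take a single edge of length 1 and a demand $1+\gamma$ with $0<\gamma<1$. Then $\mathrm{OPT}=2$ and $\mathrm{LP}=1+\gamma$. □

## 3 A Ratio Below Two

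By Theorem 1, no analysis based on $Q$ alone can give a ratio below 2. In this section we also use (2) and the integrality of an optimal solution.

**Theorem 2.** *There are an absolute constant $\eta>0$ and a deterministic polynomial time algorithm that finds a design of cost at most $(2-\eta)\mathrm{OPT}$.*

Fix $\epsilon=10^{-4}$. If $\mathrm{OPT}>(1+\epsilon^4)R$, it is enough to replace the spanning tree by a good Steiner tree, as we show in Section 3.3. The main work is the other case.

**Proposition 3.** *If $\mathrm{OPT}\le(1+\epsilon^4)R$, then a design of cost at most $1.95R$ can be found in polynomial time.*

Throughout Sections 3.1 and 3.2 we assume this hypothesis and set

$$\omega=80\epsilon^2R=8\cdot10^{-7}R.$$

We also fix a rational optimal design $(y,x)$, which is used only in the analysis.

### 3.1 Integer Supplies and Routes

We first replace $d$ by a nearby integer vector.

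**Lemma 3.** *A vector $n\in\mathbb Z^N_+$ with $\|d-n\|\le\omega$ can be found in polynomial time.*

*Proof.* We show that a much closer integer vector exists, and then approximate it.

The polytope $\{g:0\le g\le x,\ \partial g\ge0\}$ is integral and contains $y$. It therefore contains an integral $g$ with $cg\ge cy$. The vector $n^*=\partial g$ is nonnegative and integral, and

$$\|d-n^*\|\le c(x-y)+c(x-g)\le2c(x-y)\le2\epsilon^4R. \tag{6}$$

Consider the uncapacitated facility location problem on $V$ with demands $d$, distances $c$ and opening costs $\epsilon^4h(v)$. Opening $r$ and the support of $n^*$ costs at most $\epsilon^4\|n^*\|\le2\epsilon^4R$. The distance to this set is a potential that vanishes on the support of $n^*$. By (6) and Proposition 1, the connection cost is also at most $2\epsilon^4R$.

The 3-approximation of Jain and Vazirani (2001) for metric facility location thus finds a solution of cost at most $12\epsilon^4R$. Let $C$ be its set of open nodes other than $r$. Let $m_s$ be the demand assigned to $s\in C$, with $m=0$ elsewhere. Then

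$$\sum_{s\in C}h(s)\le12R,\qquad\|d-m\|\le12\epsilon^4R,\qquad\|m-n^*\|\le14\epsilon^4R. \tag{7}$$

Compute a minimum spanning tree on $C\cup\{r\}$, giving weight $c_{ss'}$ to an edge within $C$ and weight $\epsilon^2h(s)$ to an edge $sr$. Its weight is at most $12\epsilon^2R$. Deleting $r$ leaves components $K$, each with one node $s_K$ that was adjacent to $r$. Put $\lambda_K=\epsilon^2h(s_K)/2$.

The edge $s_Kr$ is a lightest edge leaving $K$. Hence $K$ is at distance at least $2\lambda_K$ from $r$ and from $C\setminus K$. For $0\le\lambda<\lambda_K$, let $S_K(\lambda)$ be the set of nodes within distance $\lambda$ of $K$. This set avoids $r$ and $C\setminus K$, and sets that belong to different components are disjoint.

Let $\mu_K$ be the distance from $m(K)$ to the nearest integer. Since $n^*$ is integral, an optimal flow for $m-n^*$ carries at least $\mu_K$ units across the boundary of each $S_K(\lambda)$. An arc $uv$ crosses such boundaries for at most two components. For each of them it does so on an interval of values $\lambda$ of length at most $c_{uv}$. Integrating over $\lambda$ gives $\sum_K\lambda_K\mu_K\le2\|m-n^*\|$. By (7),

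$$\sum_K\mu_Kh(s_K)\le56\epsilon^2R. \tag{8}$$

Now start with the amounts $m$ and process each $K$ from its leaves toward $s_K$. Every node other than $s_K$ keeps the integer part of what it holds and passes the fractional part to its parent. At $s_K$, round to the nearest integer, which changes the amount by $\mu_K$. Call the result $n$. Each tree edge carries less than one unit, so by (7) and (8)

$$\|d-n\|\le12\epsilon^4R+12\epsilon^2R+56\epsilon^2R\le\omega.\qquad\square$$

Let $\Sigma$ be the support of $n$, whose nodes we call *sources*. List them as $s_j$, $j\in J$, with each $s$ repeated $n_s$ times. Put $h_j=h(s_j)$, and $H(J')=\sum_{j\in J'}h_j$ for $J'\subseteq J$. By Proposition 1,

$$|H(J)-R|\le\omega, \tag{9}$$

so $J\neq\emptyset$. Take the vector (4) of the optimal design and add an optimal flow for $n-d$. The result $w'$ satisfies

$$w'\ge x,\qquad\partial w'=n,\qquad cw'\le R+2\epsilon^4R+\omega\le R+3\omega. \tag{10}$$

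A *system of routes* consists of one sequence $P_j=(s_j,v_1,\dots,v_l,r)$ for each $j\in J$, where $l\ge0$ depends on $j$. The $v_i$ are terminals, called the *stops* of $P_j$, and every terminal occurs exactly once as a stop. A source may also be a stop. If $s_j=v_1$, the first step has length zero and needs no link. Let $e_j=c(P_j)-h_j$ be the reduced length of $P_j$.

We use the following theorem of Frank (1979). Let $p$ be an integer function on the nonempty subsets of $U$ such that

$$p(S)+p(S')\le p(S\cap S')+p(S\cup S')\qquad\text{whenever }S\cap S'\ne\emptyset.$$

Then, in a digraph on $U\cup\{r\}$, the polyhedron $\{z\ge0:z(\delta^+(S))\ge p(S)\text{ for all }\emptyset\ne S\subseteq U\}$ is integral.

**Lemma 4.** *A system of routes with $\sum_jc(P_j)\le R+7\omega$ and $\sum_je_j\le8\omega$ can be found in polynomial time.*

*Proof.* Take $U=D\cup\Sigma$ and $p(S)=\max\{1,n(S)\}$. Since $n\ge0$ and $\max\{1,\cdot\}$ is convex, Frank's theorem applies.

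By (3) and (10), $w'$ satisfies the assumptions of Lemma 2 for this $U$. The resulting vector $z$ has $\partial z=n$, so it lies in Frank's polyhedron. Hence a cheapest vertex $Z$ is integral and $cZ\le R+3\omega$. The constraints can be separated by maximum flow computations, so $Z$ can be found in polynomial time.

Regard $Z$ as a multidigraph. Because $Z(\delta^+(S))\ge n(S)$, it contains arc-disjoint paths to $r$, one from each $s_j$. Their total length $L$ is at least $H(J)\ge R-\omega$. Because $Z(\delta^+(S))\ge1$, the remaining arcs contain, ignoring directions, a forest that joins every other terminal to one of these paths.

Double each tree of the forest and insert it into a path as a closed detour. The resulting walks visit all terminals and have total length at most $2cZ-L\le R+7\omega$. Select one visit to each terminal and shortcut all other intermediate visits. This gives the routes, and the bound on $\sum_je_j$ follows from (9).

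The set $J$ may be exponentially large. However, the paths can be computed with multiplicities, and all but at most $|D|$ routes are single arcs to $r$. We store those by multiplicity as well. □

### 3.2 Two Designs

The routes cost about $R$, but the stops of a route may have total demand above 1. We give two ways of turning the routes into a design. The first is cheap when the sources are easy to connect.

**Lemma 5.** *A design of cost at most $1.009R+\operatorname{mst}(\Sigma)$ can be found in polynomial time.*

*Proof.* Let $\psi(v)$ be the distance from $v$ to $\Sigma\cup\{r\}$. By Proposition 1 and Lemma 3, $\sum_vd_v\psi(v)\le\omega$.

Place the terminals on the real line as consecutive half-open intervals of lengths $d_v$, route by route and in the order of the stops. For $\xi\in[0,\epsilon)$, *mark* the terminals whose intervals meet $\xi+\epsilon\mathbb Z$. Any run of consecutive unmarked stops then has total demand less than $\epsilon$.

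If $\xi$ is uniformly distributed, $v$ is marked with probability at most $d_v/\epsilon$. Hence for some $\xi$ the sum of $\psi$ over the marked terminals is at most $\omega/\epsilon$. There are only $O(|D|)$ different markings, so we can find one with this property.

Take a minimum spanning tree on $\Sigma\cup\{r\}$, and attach each marked terminal outside it to a nearest node of it. The resulting tree $T$ has $c(T)\le\operatorname{mst}(\Sigma)+\omega/\epsilon$.

Open one link on every step of every route. On each step send 1 minus the demand of the unmarked stops that follow the step before the next marked stop or the end of the route. This amount lies in $[1-\epsilon,1]$. Let $f$ be the total flow.

A terminal $v$ outside $T$ is an unmarked stop and is not a source, so $\partial f(v)=d_v$. Therefore $b=d-\partial f$ vanishes outside $T$. Sending one unit along every route gives net outflow $n$, and so

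$$\|b\|\le\|d-n\|+\|n-\partial f\|\le\omega+\epsilon(R+7\omega).$$

Add the design for $b$ given by Lemma 1. The total cost is at most

$$(1+\epsilon)(R+7\omega)+\omega+\omega/\epsilon+\operatorname{mst}(\Sigma)\le1.009R+\operatorname{mst}(\Sigma).\qquad\square$$

For $j\in J$ let $B_j=\{v:c_{s_jv}\le h_j/8\}$. This ball does not contain $r$. Define

$$\begin{aligned}
J_1&=\{j:d(B_j)>1\},\\
J_2&=\{j:P_i\text{ has a node in }B_j\text{ for some }i\ne j\},\\
J_0&=J\setminus(J_1\cup J_2).
\end{aligned}$$

Indices in $J_1$ or $J_2$ make the first design cheaper. This is where the rounding in (2) enters.

**Lemma 6.** *For $i=1,2$ we have $\operatorname{mst}(\Sigma)\le R+4\omega-H(J_i)/4$.*

*Proof.* For $i=1$ let $q=w'$. For $i=2$ let $q$ be the flow that sends one unit along every route. In both cases $\partial q=n$ and $cq\le R+7\omega$. Moreover,

$$q(\delta^+(S))\ge2\qquad\text{whenever }j\in J_i\text{ and }B_j\subseteq S\subseteq N. \tag{11}$$

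For $i=1$ this follows from $w'\ge x$ and (2). For $i=2$ it holds because two routes meet $S$, and both must leave it.

We add weight to $q$ for each $j\in J$ as follows.

If $j\in J_i$, then by (11) two units can flow from $B_j$ to $r$ within the capacities $q$. Let $\sigma_v$ be the amount that starts at $v\in B_j$. For each $v\ne s_j$, add $\sigma_v$ to both $s_jv$ and $vs_j$. This costs at most $4\cdot h_j/8=h_j/2$ and does not change $\partial q$. Afterwards $s_j$ can send two units to $r$.

If $j\notin J_i$, add 1 to the arc $s_jr$, at cost $h_j$. Every $S\subseteq N$ containing $s_j$ already had $q(\delta^+(S))\ge n(S)\ge1$, and it now has outgoing weight at least 2.

Half of the resulting vector satisfies the assumptions of Lemma 2 with $U=\Sigma$. By (9),

$$2\operatorname{mst}(\Sigma)\le cq+H(J)-\tfrac12H(J_i)\le2R+8\omega-\tfrac12H(J_i).\qquad\square$$

For $j\in J_0$, the first part of $P_j$ can carry the demand near $s_j$ without a second link. This gives the second design.

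**Lemma 7.** *A design of cost at most $2R+16\omega-H(J_0)/8$ can be found in polynomial time.*

*Proof.* For $j\in J_0$, let $t_j$ be the first node of $P_j$ outside $B_j$, and let $F_j$ be the set of stops before $t_j$. Since $d(F_j)\le d(B_j)\le1$, one link on each step up to $t_j$ carries all the demand of $F_j$ to $t_j$.

Let $b\ge0$ be the demand vector after these moves. Then $\|b\|=R-\Gamma$, where

$$\Gamma=\sum_{j\in J_0}\sum_{v\in F_j}d_v\bigl(h(v)-h(t_j)\bigr).$$

On each route, the stops that lie in no $F_j$ form a path ending at $r$. The union of these paths is a tree that contains the support of $b$. This tree and the links already opened cost at most $\sum_jc(P_j)$ in total. Lemma 1 therefore gives a design of cost at most

$$2R+7\omega-\Gamma. \tag{12}$$

To bound $\Gamma$, define the potentials $\psi_j(v)=\max\{0,\,h_j/8-c_{s_jv}\}$ for $j\in J_0$. Every terminal $v\in B_j$ is a stop of $P_j$, because $j\notin J_2$. Every part of $P_j$ has reduced length at most $e_j$. We distinguish two cases.

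If $v\in F_j$, the part from $v$ to $t_j$ has length at least $c_{s_jt_j}-c_{s_jv}\ge\psi_j(v)$. Hence $h(v)-h(t_j)\ge\psi_j(v)-e_j$.

If $v\notin F_j$, the part from $s_j$ to the stop $v$ passes through $t_j$. Its length exceeds $h_j/8$, while $h$ decreases along it by at most $c_{s_jv}$. Hence $\psi_j(v)-e_j\le0$.

Using both cases and $d(B_j)\le1$, we obtain

$$\sum_{v\in F_j}d_v\bigl(h(v)-h(t_j)\bigr)\ge\sum_{v\in B_j}d_v\bigl(\psi_j(v)-e_j\bigr)\ge\sum_{v\in N}d_v\psi_j(v)-e_j.$$

Let $\psi=\max_{j\in J_0}\psi_j$, with $\psi=0$ if $J_0$ is empty. This is a nonnegative potential, and $\psi(s_j)\ge h_j/8$ for $j\in J_0$. By Lemma 4, Proposition 1 and Lemma 3,

$$\Gamma\ge\sum_vd_v\psi(v)-8\omega\ge\sum_vn_v\psi(v)-9\omega\ge H(J_0)/8-9\omega.$$

Substituting into (12) proves the lemma. □

*Proof of Proposition 3.* Let $M$ be the cost of the cheaper of the two designs. Lemmas 5, 6 and 7 give

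$$\begin{aligned}
M&\le2.009R+4\omega-H(J_1)/4,\\
M&\le2.009R+4\omega-H(J_2)/4,\\
M&\le2R+16\omega-H(J_0)/8.
\end{aligned}$$

Add these inequalities with weights $1/4$, $1/4$ and $1/2$. Since $H(J_0)+H(J_1)+H(J_2)\ge R-\omega$,

$$M\le2.0045R+10\omega-(R-\omega)/16<1.95R.\qquad\square$$

### 3.3 The Remaining Instances

Let $\operatorname{smt}$ be the length of a minimum Steiner tree for $D\cup\{r\}$. Let $\operatorname{smt}_k$ be the least length of a $k$-restricted Steiner tree. Such a tree is composed of full components that each contain at most $k$ nodes of $D\cup\{r\}$, and shared edges are counted with multiplicity. We use two results.

- $\operatorname{smt}_k\le(1+1/\lfloor\log_2k\rfloor)\operatorname{smt}$ (Borchers and Du 1997).
- For fixed $k$, the relative greedy algorithm of Zelikovsky (1996) runs in polynomial time and finds a Steiner tree of length at most $\operatorname{smt}_k\bigl(1+\ln(\operatorname{mst}(D)/\operatorname{smt}_k)\bigr)$. See also Gröpl, Hougardy, Nierhoff and Prömel (2001).

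*Proof of Theorem 2.* Put $\eta=\epsilon^8/32$, and fix $k$ such that $\gamma=1/\lfloor\log_2k\rfloor\le\eta/2$.

The algorithm applies Lemma 1 to $b=d$ and the relative greedy tree. It also carries out the constructions of Sections 3.1 and 3.2. These run in polynomial time on every instance and give feasible designs whenever $n\neq0$. If $n=0$ they are skipped. The algorithm returns the cheapest design found.

If $\mathrm{OPT}\le(1+\epsilon^4)R$, Proposition 3 and $R\le\mathrm{OPT}$ prove the claim.

Otherwise let $t=1-R/\mathrm{OPT}$, so that $\epsilon^4/2\le t\le1$. The links of a design connect every terminal to $r$, so $\operatorname{smt}_k\le(1+\gamma)\mathrm{OPT}$. By (5), $\operatorname{mst}(D)\le(1+t)\mathrm{OPT}$.

The function $\alpha(1+\ln(\beta/\alpha))$ is nondecreasing in both variables for $0<\alpha\le\beta$. Evaluate it at $\alpha=(1+\gamma)\mathrm{OPT}$ and $\beta=(1+t)\alpha$. This shows that the relative greedy tree has length at most $(1+\gamma)(1+\ln(1+t))\mathrm{OPT}$.

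Since $t-\ln(1+t)\ge t^2/4$ on $[0,1]$, the cost of the resulting design divided by $\mathrm{OPT}$ is at most

$$(1+\gamma)\bigl(1+\ln(1+t)\bigr)+1-t\le2+2\gamma-t^2/4\le2-\eta.\qquad\square$$

## 4 Extension to Single Path Routing

We now require that each terminal send its whole demand along one path of $G$. The total flow on an edge, in both directions, may not exceed the capacity opened there. The optimum of this problem is at least $\mathrm{OPT}$, and hence at least $\mathrm{LP}$. We may again work in the complete digraph, since replacing links by shortest paths and removing cycles preserves feasibility.

The first construction is that of Hassin, Ravi and Salman (2004). We include a proof for completeness.

**Lemma 8.** *A single path solution of cost at most $\operatorname{mst}(D)+2R$ can be found in polynomial time.*

*Proof.* Send each demand $d_v\ge1/2$ directly to $r$, at cost $\lceil d_v\rceil h(v)\le2d_vh(v)$. Every other demand starts as a *packet* at its own node.

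Process a minimum spanning tree on $D\cup\{r\}$ from the leaves toward $r$. At a node other than $r$, while the packets present weigh at least $1/2$ in total, remove a minimal family of weight at least $1/2$ and call it a *bundle*. Merge the remaining packets into one and move it to the parent. Every packet weighs less than $1/2$, so every bundle weighs less than 1.

Each tree edge is crossed by at most one packet, and packets are never divided. Hence the edges traveled by the members of a bundle form a subtree. These subtrees, and those of the packets that reach $r$, are edge-disjoint.

One link per tree edge therefore suffices to deliver the packets that reach $r$ and to collect each bundle at its terminal nearest to $r$. A link from that terminal to $r$ costs at most twice the sum of $d_vh(v)$ over the bundle. □

The second construction chooses a tree that tends to lead toward the sink.

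**Lemma 9.** *Let $T$ be an arborescence on $D\cup\{r\}$ directed toward $r$. A single path solution of cost at most $\frac32R+c(T)+\frac32\bar c(T)$ can be found in polynomial time.*

*Proof.* Process $T$ from the leaves. Let $m_v$ be the demand of $v$ plus the flow received from its children. If $m_v\in[2/3,1]\cup[4/3,\infty)$, send all of it directly to $r$ on $\lceil m_v\rceil\le\frac32m_v$ links. Otherwise send all of it to the parent. No demand is split.

The flow $\ell_e$ on a tree arc $e=uv$ lies in $[0,2/3)\cup(1,4/3)$. Put $\Delta_e=h(u)-h(v)$, so that $|\Delta_e|\le c_e$ and $\bar c_e=c_e-\Delta_e$. The sum of $m_vh(v)$ over the nodes that send directly equals $R-\sum_e\ell_e\Delta_e$. The cost is therefore at most

$$\tfrac32R+\sum_{e\in T}\bigl(\lceil\ell_e\rceil c_e-\tfrac32\ell_e\Delta_e\bigr).$$

If $\ell_e<2/3$, the term of $e$ is at most $c_e+\max\{0,-\Delta_e\}\le c_e+\bar c_e$. If $1<\ell_e<4/3$, it is at most $2c_e-\frac32\Delta_e+\frac12|\Delta_e|\le c_e+\frac32\bar c_e$. □

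**Theorem 3.** *A single path solution of cost at most $\frac{20}{7}\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Let $W=\mathrm{LP}-R$. By (5), Lemma 8 gives a solution of cost at most $3R+2W$.

Apply Proposition 2 and Lemma 2 to an optimal rational point of $Q$. We obtain a vector $z$ that dominates a convex combination of arborescences on $D\cup\{r\}$ and satisfies $\partial z=d$ and $cz\le R+2W$. It follows that $\bar cz=cz-R\le2W$.

A cheapest arborescence for the nonnegative costs $c+\frac32\bar c$ thus has cost at most $R+5W$. For this arborescence, Lemma 9 gives a solution of cost at most $\frac52R+5W$.

The cheaper of the two solutions costs at most

$$\tfrac57(3R+2W)+\tfrac27\bigl(\tfrac52R+5W\bigr)=\tfrac{20}{7}(R+W).\qquad\square$$

Theorems 1 and 3 compare the solution with $\mathrm{LP}$, whereas Theorem 2 compares it with $\mathrm{OPT}$. We do not know whether adding all inequalities (2) to $Q$ brings the integrality gap below 2. When $d(N)\le1$, this is the corresponding question for the bidirected cut relaxation of the Steiner tree problem, which Byrka, Grandoni and Traub (2024) answered affirmatively. Our proofs also do not cover finite upper bounds on the number of links or several link capacities.
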